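# Convergent Jacobian-Free Training of Safe Feedback Controllers with Active Control Barrier Function Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of neural feedback controllers through a control barrier function (CBF) safety filter with Jacobian-Free Backpropagation (JFB). Li et al. (2026) proved that the JFB flow approaches Clarke stationarity under a full-rank condition and three alignment hypotheses. We show that these hypotheses force the filter to be inactive, and that with an active filter JFB can converge to a nonstationary point. We then change one line of the algorithm, so that the derivative of the solver's warm start is carried from each time step to the next. The backward pass still differentiates one splitting iteration per time step. For this scheme we prove convergence without any alignment hypothesis, for constraints that may be active, switching and linearly dependent. The result covers the flow and discrete stochastic training with inexact solves, and gives $(\delta,\epsilon)$-stationarity after $O(\delta^{-1}\epsilon^{-3})$ rollouts on a sufficiently fine time grid.

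## 1 Introduction

Our subject is the semi-global safe control problem

$$
\begin{aligned}
\min_{\theta\in\mathbb R^p}\ &F(\theta):=\mathbb E_{x\sim\rho}J_x(\theta),\qquad J_x(\theta)=\int_0^T L(t,z,u)\,dt+\omega G(z(T)),\\
\text{s.t. }\ &\dot z=f(t,z)+g(t,z)u,\qquad z(0)=x,\qquad u=P_{\mathcal U(z)}\big(u_\theta(t,z)\big).
\end{aligned}\tag{1}
$$

A network $u_\theta$ proposes a control, and a safety filter projects it onto the polyhedron $\mathcal U(z)$ of controls allowed by the CBFs. Every time step of every rollout therefore contains a quadratic program. Li et al. [1] solve these programs by Davis–Yin splitting (DYS) and differentiate only the last iteration, which lets them train systems with 1200 states. The resulting direction is biased. We ask whether training with this backward cost can converge when the filter intervenes.

### 1.1 Our Contributions

The convergence theorem of [1] states that $\liminf_{\tau\to\infty}\operatorname{dist}(0,\partial^CF(\theta(\tau)))=0$ along the JFB flow. It requires a constraint matrix of full row rank and three hypotheses that align JFB with the true subgradients: conditioning with weak coupling, a relative variance bound, and a time-average bound. Gelphman et al. [2] treat stochastic steps for smooth contractive layers under similar hypotheses, and leave averaged operators open. Guarantees without such hypotheses [3, 4] use full generalized Jacobians. Appendix A discusses further work.

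1. **The scope of the existing guarantee.** The weak-coupling hypothesis of [1] fails wherever a constraint is active (Proposition 2). Without the alignment hypotheses the conclusion is false (Section 4.1), so a general theorem requires a change of algorithm.

2. **Vanishing bias with one differentiated iteration per time step.** If the derivative of the warm start is retained, the bias tends to zero with the time step, at an explicit rate (Theorem 7). We assume neither strict complementarity nor finitely many switches. A stability estimate (Proposition 6) replaces contraction of the DYS operator.

3. **Convergence with active constraints.** We obtain the conclusion of [1] without its three alignment hypotheses, and with constant rank of the active rows in place of full row rank. We add finite-time and almost sure guarantees for discrete stochastic training (Theorem 8).

## 2 Background

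### 2.1 Control Barrier Functions

Given barriers $h_1,\dots,h_c$, the conditions $\dot h_i+\alpha(h_i)\ge0$, with $\alpha$ an extended class-$\mathcal K$ function, keep the state in $\bigcap_i\{h_i\ge0\}$ [5]. They are affine in the control and define

$$\mathcal U(z)=\{u\in\mathbb R^m:A(z)u\le b(z)\},\qquad A(z)\in\mathbb R^{c\times m}.$$

For $I\subseteq\{1,\dots,c\}$, let $D_I$ be the diagonal indicator matrix of $I$, and put $A_I=D_IA$.

### 2.2 Davis–Yin Splitting and Jacobian-Free Backpropagation

Write $y=(u,w)\in\mathbb R^{m+c}$, $Qy=u$ and $w_\pm=\max(\pm w,0)$. Let $P_1y=(u,w_+)$, and let $P_2$ project onto $\{A(z)u+w=b(z)\}$. For a nominal control $v$ and $\zeta\in(0,1]$, the DYS operator [1, 6] is

$$\mathcal T(y;z,v)=y-P_1y+P_2\big(2P_1y-y-\zeta Q^\top(u-v)\big).$$

Its fixed points satisfy $Qy=P_{\mathcal U(z)}(v)$. Appendix B verifies that

$$
\mathcal Ty=y-H^{-1}R(y),\qquad
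H=\begin{pmatrix}\mathrm{Id}&-A^\top\\A&\mathrm{Id}\end{pmatrix},\qquad
R(y)=\begin{pmatrix}\zeta(u-v)+A^\top w_-\\Au+w_+-b\end{pmatrix}.\tag{2}
$$

With $I=I(y):=\{i:w_i\le0\}$, automatic differentiation in $y$ uses the matrix

$$
M_I(A)=\mathrm{Id}-H^{-1}B_I,\qquad B_I=\begin{pmatrix}\zeta\,\mathrm{Id}&-A^\top D_I\\A&\mathrm{Id}-D_I\end{pmatrix}.\tag{3}
$$

JFB [7] computes an approximate fixed point $\hat y$ and differentiates $\mathcal T(\operatorname{sg}(\hat y);z,v)$, where $\operatorname{sg}$ denotes stop-gradient.

## 3 End-to-End Training with Derivatives Carried Along Trajectories

Let $\Delta t=T/N$ and $t_k=k\Delta t$.

> **Algorithm 1: Carried JFB direction $d^N_x(\theta)$**
>
> Set $z_0=x$ and $y_0=0$. For $k=0,\dots,N-1$:
>
> 1. Set $v_k=u_\theta(t_k,z_k)$ and $\mathcal T_k=\mathcal T(\cdot\,;z_k,v_k)$.
> 2. Without recording gradients, apply $\mathcal T_k$ to $y_k$ a total of $n_k$ times, obtaining $\hat y_k$.
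> 3. Set $y_{k+1}=\mathcal T_k\big(y_k+\operatorname{sg}(\hat y_k-y_k)\big)$.
> 4. Set $u_k=Qy_{k+1}$ and $z_{k+1}=z_k+\Delta t\,(f(t_k,z_k)+g(t_k,z_k)u_k)$.
>
> Return the backpropagated derivative of $\Delta t\sum_kL(t_k,z_k,u_k)+\omega G(z_N)$.

The algorithm of [1], run with warm starts, has $\mathcal T_k(\operatorname{sg}(\hat y_k))$ in line 3. The forward values are identical. The new backward pass reuses the same application of $H^{-\top}$ and adds one product with $B_I^\top$ per time step.

At $k=0$ we iterate until $\|\mathcal T_0\hat y_0-\hat y_0\|\le\Delta t$. For $k\ge1$, any measurable stopping rule may choose $n_k$, subject to Assumption 5. In particular $n_k=0$ is allowed.

### 3.1 Convergence Analysis

**Definition 1** ([8, 9]). The Clarke subdifferential $\partial^CF(\theta)$ is the convex hull of all limits of gradients at points tending to $\theta$. The Goldstein subdifferential is $\partial_\delta F(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial^CF(\theta')$. A point is *Clarke stationary* if $0\in\partial^CF(\theta)$, and *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(\theta))\le\epsilon$.

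An active constraint makes the derivative of the filtered control rank deficient. This is incompatible with the alignment argument of [1].

**Proposition 2.** *The rank, compactness, and conditioning-and-coupling assumptions of [1] imply $A(z)u_\theta(t,z)<b(z)$ at every $(\theta,t,z)$ where they hold.*

### 3.2 Assumptions

**Assumption 3 (Compactness).** There is a compact set $\mathcal Z$ such that, for all $\theta$ and $x\in\operatorname{supp}\rho$, the closed loop in (1) has a solution on $[0,T]$ with values in $\mathcal Z$.

**Assumption 4 (Smoothness).** The maps $f,g,L,G,A,b$ and $(t,z,\theta)\mapsto u_\theta(t,z)$ are $C^2$. For $(t,z)$ in compact sets, the policy and its first two derivatives are bounded uniformly in $\theta$.

If the parameters stay in a compact set, as in [1], a cutoff outside that set gives the uniformity in $\theta$. We use one more derivative than [1].

**Assumption 5 (Constraint regularity).** For each $z\in\mathcal Z$, some $u$ satisfies $A(z)u<b(z)$. In addition, one of the following holds.

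- **(LI)** For all $z\in\mathcal Z$ and $u\in\mathcal U(z)$, the rows active at $u$ are linearly independent. The $n_k$ are unrestricted, and $n_k=\infty$ is allowed.
- **(CR)** For all $z\in\mathcal Z$, $u\in\mathcal U(z)$ and every set $I$ of constraints active at $u$, the rank of $A_I(\cdot)$ is constant near $z$. There is a fixed cap $n_k\le K$ for $k\ge1$.

Full row rank implies strict feasibility and (LI). The rank condition in (CR) is due to Janin [10] and permits more active constraints than controls.

Throughout, $C$, $N_0$ and the constants in $O(\cdot)$ depend only on the problem data, $\zeta$ and $K$. They depend on the network only through the operator-norm bounds in Assumption 4.

### 3.3 Convergence Results

The argument has three stages: stability, descent and convergence. Proofs are in Appendices B–D.

Fix $0<\sigma\le a$. Call $(A,I)$ *admissible* if $\|A\|\le a$ and, for every $S\subseteq I$, all nonzero singular values of $A_S$ are at least $\sigma$.

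**Proposition 6 (Stability without contraction).** *Let $(A_k,I_k)$ be admissible and $Y_{k+1}=M_{I_k}(A_k)Y_k+e_k$ for $0\le k<l$. Then*

$$
\sum_{k<l}\big(\|Y_{k+1}-Y_k\|+\|QY_{k+1}\|\big)\le C\Big(1+\sum_{k<l-1}\|A_{k+1}-A_k\|\Big)\Big(\|Y_0\|+\sum_{k<l}\|e_k\|\Big),
$$

*where $C$ depends only on $\sigma,a,\zeta,c$.*

The sets $I_k$ may change at every step, and each $M_{I_k}(A_k)$ may have eigenvalue one.

Let $\xi$ be uniform on the unit ball of $\mathbb R^p$, and put $F_\delta(\theta)=\mathbb EF(\theta+\delta\xi)$.

**Theorem 7 (Vanishing bias).** *Under Assumptions 3–5, $\|d^N_x(\theta)\|\le C$ for $N\ge N_0$. For every $x$ and almost every $\theta$, $d^N_x(\theta)\to\nabla J_x(\theta)$ as $N\to\infty$. For every $\theta$, $\delta\in(0,1]$ and $N\ge N_0$,*

$$
\big\|\mathbb E_{x,\xi}\,d^N_x(\theta+\delta\xi)-\nabla F_\delta(\theta)\big\|\le
\begin{cases}
C\big(\sqrt p/(\delta N)\big)^{1/2}&\text{under (LI)},\\
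C\big(p/(\delta^2N)\big)^{1/6}&\text{under (CR)}.
\end{cases}\tag{4}
$$

Thus the mean update is a descent direction for $F_\delta$ whenever $\|\nabla F_\delta\|$ exceeds the right side of (4).

For discrete training, let $\mathsf g(\theta)=d^N_x(\theta+\frac\delta2\xi)$, with fresh $x$ and $\xi$ at each call. We consider plain SGD, $\theta_{j+1}=\theta_j-\lambda\mathsf g(\theta_j)$, and the clipped momentum method of [11]:

$$
\theta_j=\theta_{j-1}+\Delta_j,\qquad \Delta_{j+1}=P_{\{\|\cdot\|\le\varrho\}}\big(\Delta_j-\lambda\mathsf g(\theta_{j-1}+s_j\Delta_j)\big).\tag{5}
$$

Here $\Delta_1=0$ and the $s_j$ are independent and uniform on $[0,1]$.

**Theorem 8 (Convergence).** *Let Assumptions 3–5 hold.*

*(i) The field $d^\infty=\lim_N\mathbb E_xd^N_x$ exists almost everywhere. The flow $\dot\theta=-d^\infty(\theta)$ has global Filippov solutions, and each satisfies*

$$\int_0^\infty\operatorname{dist}\big(0,\partial^CF(\theta(\tau))\big)^2d\tau\le F(\theta(0))-\inf F .$$

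*In particular, $\liminf_{\tau\to\infty}\operatorname{dist}(0,\partial^CF(\theta(\tau)))=0$.*

*(ii) Let $\delta,\epsilon\in(0,1]$. Take $N\ge C\sqrt p\,\delta^{-1}\epsilon^{-2}$ under (LI), or $N\ge Cp\,\delta^{-2}\epsilon^{-6}$ under (CR). With the parameters of Appendix D, method (5) uses $O(\delta^{-1}\epsilon^{-3})$ rollouts and returns a randomly selected iterate $\bar\theta$ with*

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar\theta))\le\epsilon .$$

*Plain SGD does the same with $O(\sqrt p\,\delta^{-1}\epsilon^{-4})$ rollouts.*

*(iii) Run either method in stages $s=1,2,\dots$ with $\delta=\epsilon=2^{-s}$, starting each stage at the previous output. Almost surely, every cluster point of the outputs is Clarke stationary for $F$.*

All three parts concern the continuous-time cost (1) with the exact filter. The rollout count for (5) has the order known for exact unbiased gradients [11].

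## 4 Examples

### 4.1 Failure of the Detached Scheme

Take $\dot z=u\in\mathbb R^2$, $x=0$, $T=\omega=1$, $L=\frac12\|u\|^2$ and $G=\frac12\|z-(1,0)\|^2$. The barrier $h=z_1$ gives the constraint $-u_1\le z_1$, which has full row rank. Let $u_\theta=(\theta-1,\theta)$ for $|\theta|\le\frac12$. Then $z(t)=(0,\theta t)$ and $F(\theta)=\theta^2+\frac12$.

By (2), $Q\,\partial_v\mathcal T=\zeta(\mathrm{Id}+A^\top A)^{-1}=\zeta\operatorname{diag}(\frac12,1)$. The control gradient of the Hamiltonian is $(-e^{-\mu(1-t)},2\theta)$. Here $\mu=1$ for the exact closed-loop adjoint, $\mu=\frac12$ for the adjoint backpropagated through one detached iteration, and $\mu=0$ for the open-loop adjoint. Under each convention,

$$d^{\rm JFB}(\theta)=\zeta\big(2\theta-q/2\big),\qquad q=\int_0^1e^{-\mu(1-t)}dt\in(0,1].$$

The JFB flow converges to $q/4$, where $F'=q/2\ne0$. It does so even when started at the minimizer.

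### 4.2 Several Obstacles

Consider a single integrator avoiding disjoint closed balls, with $h_i=\|z-o_i\|^2-r_i^2$ and linear $\alpha$. Let $\rho$ have compact support in the safe set. Full row rank fails on the line through two centers, and it fails everywhere for three discs in the plane.

At a safe state, put $d_i=\|o_i-z\|$. After a common rescaling of $u$, constraint $i$ reads $\langle(o_i-z)/d_i,u\rangle\le d_i-r_i^2/d_i$. The least-norm point $u$ of its boundary satisfies $\|z+u-o_i\|=r_i^2/d_i\le r_i$. Distinct constraints therefore have distinct boundaries, so any two simultaneously active rows are independent.

At most one $h_i$ vanishes, and a small control pointing away from that ball is strictly feasible. Since $0\in\mathcal U(z)$, the filtered control is no larger than the nominal one, so trajectories are bounded. Our assumptions thus hold with (LI) for two balls in any dimension, and with (CR) for any number of discs in the plane. They are preserved when several such agents are stacked.

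## 5 Conclusion

One differentiated DYS iteration per time step suffices for convergent training through an active CBF filter, provided its derivative is passed to the next time step. The guarantee then follows from compactness, smoothness and a constraint qualification.

## Appendix A. Related Work

McKenzie et al. [12] analyze DYS with JFB for a single layer, and Bolte et al. [13] bound the one-step bias through the contraction factor. Propagating derivatives alongside solver iterates is known as piggyback differentiation [14, 15]. Spreading solver iterations over physical time is the idea of real-time iteration [16]. Algorithm 1 combines these two ideas through the usual straight-through use of stop-gradient. In our setting the solver's data depend on its earlier outputs, and the derivative to be tracked jumps when the active set changes.

Yang et al. [3] prove asymptotic convergence to critical points of a conservative field for fixed polyhedra and finite samples, using a pseudoinverse of the active rows. Marx and Pauwels [4] construct conservative gradients for nonsmooth flows. Kornowski et al. [17] give Goldstein rates for bilevel problems with one linearly constrained lower level.

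Several tools below are adapted from earlier work. The induction in Proposition 6 follows the approach of Güntürk and Thao [18] to relaxed projections onto fixed subspaces; our maps are nonsymmetric and their fixed subspaces move. Piecewise smoothness under constant rank is classical [19]. The first step of Lemma 12 is a version of the composition and mixing results in [20]. Appendix D follows [11], applied to a smoothed objective as in [21].

## Appendix B. Proof of Stability

### B.1 Identities for the DYS Operator

Put $r=(r_u,r_w)=y-\mathcal Ty$. The output of $P_2$ in the definition of $\mathcal T$ is $(u-r_u,w_+-r_w)$. Its feasibility gives $R_2=Ar_u+r_w$. The input minus the output is $(r_u-\zeta(u-v),r_w+w_-)$. This vector is normal to the affine set, so $r_u-\zeta(u-v)=A^\top(r_w+w_-)$. Hence $Hr=R$, which is (2).

Now let $Y=(U,W)$ and $r=Y-M_IY$. The equation $Hr=B_IY$ reads

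$$r_u-\zeta U=A^\top(r_w-D_IW),\qquad A(U-r_u)=r_w-(\mathrm{Id}-D_I)W .$$

Pairing the first identity with $U-r_u$ and using the second gives

$$\langle Y,r\rangle=\|r\|^2+\zeta\|U\|^2-\zeta\langle U,r_u\rangle\ge\tfrac34\|r\|^2 .$$

Therefore

$$\|M_IY\|^2+\tfrac12\|M_IY-Y\|^2\le\|Y\|^2.\tag{6}$$

The slopes of $w_i\mapsto(w_i)_+$ lie in $[0,1]$, and (3) is affine in $D_I$. Hence

$$\mathcal Ty-\mathcal Ty'=M(y-y')\quad\text{for some }M\in\operatorname{conv}\{M_I:I\subseteq I(y)\cup I(y')\}.\tag{7}$$

By convexity, this $M$ also satisfies (6).

Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(s)=1/s$ on $[\sigma^2,a^2]$, and put

$$A_S^\sharp=\varphi(A_S^\top A_S)A_S^\top,\qquad \Pi_S=\mathrm{Id}-A_S^\sharp A_S .$$

Both are smooth in $A$. For admissible $(A,S)$ they are the pseudoinverse of $A_S$ and the orthogonal projector onto $\ker A_S$. In that case

$$\|U\|\le\|\Pi_SU\|+\|A_SU\|/\sigma.\tag{8}$$

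### B.2 Proof of Proposition 2

We first recall the hypothesis. At the fixed point $y^\star$, split $\partial_\theta\mathcal T$ into row blocks $M^u,M^s$. Split a Clarke Jacobian in $y$ into blocks $K_{uu},K_{us},K_{su},K_{ss}$; its norm is below one by the contraction result of [1]. Let $\sigma_+^2\ge\sigma_-^2>0$ be the extreme eigenvalues of $M^uM^{u\top}$. Weak coupling requires, for every such Jacobian, that $\Xi=K_{us}(\mathrm{Id}-K_{ss})^{-1}M^sM^{u\top}$ satisfy

$$\|\Xi\|\le\tfrac12r_\theta(1+r_\theta)\,(\sigma_-^2-\gamma_{\rm eff}\sigma_+^2)\,\sigma_-^2/\sigma_+^2,$$

for certain $r_\theta,\gamma_{\rm eff}\in(0,1)$. In particular $\|\Xi\|<\sigma_-^2$, so $M^uM^{u\top}+\Xi$ is invertible.

Suppose the active set $I=I(y^\star)$ is nonempty. Take the Clarke Jacobian $M_I$, and let the matrix $Y=(U;W)$ solve $Y=M_IY+\partial_\theta\mathcal T$. Eliminating $W$ gives

$$\big(\mathrm{Id}-K_{uu}-K_{us}(\mathrm{Id}-K_{ss})^{-1}K_{su}\big)\,U\,M^{u\top}=M^uM^{u\top}+\Xi .$$

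So $U$ has rank $m$. But (2) and (3) give $B_IY=(\zeta\partial_\theta u_\theta;0)$, whence $A_IU=0$ with $A_I\ne0$. This is a contradiction. The projection is therefore strictly feasible, and so equals $u_\theta$. ∎

### B.3 Proof of Proposition 6

By superposition, assume $e_k=0$ and $\|Y_0\|=1$. By (6), $\|Y_k\|\le1$ and $\sum_k\|Y_{k+1}-Y_k\|^2\le2$.

**Step 1 (Single-step estimates).** Let $(A,I)$ be admissible and $Y=(U,W)$. We have $A_IU=D_I(B_IY)_2$ and $\zeta\Pi_IU=\Pi_I(B_IY)_1$. Thus (8) bounds $U$ by $B_IY=H(Y-M_IY)$. The two rows of $B_I$ then give

$$\|U\|+\|A^\top W\|+\|(\mathrm{Id}-D_I)W\|\le C\|M_IY-Y\|.\tag{9}$$

For $S\subseteq I$, let $d_S(Y;A)$ be the distance from $Y$ to the subspace $\{(0,W):D_SW=W,\ A^\top W=0\}$. The projector onto this subspace is $Y\mapsto(0,(D_S-A_SA_S^\sharp)W)$. Hence $d_S(Y;A)$ is Lipschitz in admissible $A$ for $\|Y\|\le1$, and

$$d_S(Y;A)\le C\big(\|U\|+\|A^\top W\|+\|(\mathrm{Id}-D_S)W\|\big).\tag{10}$$

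The subspace is fixed pointwise by $M_I$, so (6) gives

$$d_S(M_IY;A)^2+\tfrac12\|M_IY-Y\|^2\le d_S(Y;A)^2.\tag{11}$$

If the rows in $I$ are independent, then $d_I(Y;A)=\|Y\|$. In that case (9)–(11) give, uniformly,

$$\|B_I^{-1}\|\le C,\qquad\|M_I\|\le\gamma<1.\tag{12}$$

**Step 2 (Induction).** For an interval of steps, let $\ell$ and $E$ be the $\ell^1$ and $\ell^2$ norms of the sequence $\|Y_{k+1}-Y_k\|$. Let $V$ be the variation of $A_k$ within the interval. Call $\bigcap_kI_k$ its *core*. We prove

$$\ell\le C(E+V)\tag{13}$$

by downward induction on the size of the core. The constant grows at each of at most $c+1$ levels. The induction starts vacuously at size $c+1$, and empty intervals are trivial.

Take an interval with core $S$. Cut it from the left into shortest blocks $1,\dots,q$ with core exactly $S$. The remainder is empty or has a larger core, so it satisfies (13). Define $\ell_i,E_i,V_i$ for block $i$, including in $V_i$ the jump of $A_k$ to the next block if $i<q$.

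A block without its last step is empty or has a larger core. The last step has length at most $E_i$. Hence $\ell_i\le C(E_i+V_i)$.

Let $d_i=d_S(Y_k;A_k)$ at the first step $k$ of block $i$, and put $d_{q+1}=0$. Each index outside $S$ is missing from some set $I_{k'}$ of the block. By (9), that coordinate of $W$ is $O(\ell_i)$ at step $k'$, and hence throughout the block. Now (9) and (10) give

$$d_i\le C\ell_i\le C(E_i+V_i).$$

Along the block, follow the square root of $d_S^2$ plus half the accumulated squared step lengths. By (11) it does not increase when $M_{I_k}$ is applied. It increases by at most $C\|A_{k+1}-A_k\|$ when the matrix changes. So $\tilde d_i:=d_i+CV_i$ satisfies $d_{i+1}^2+\frac12E_i^2\le\tilde d_i^2$, and

$$\tfrac12E_i^2\le2\tilde d_i(\tilde d_i-d_{i+1})\le C(E_i+V_i)(\tilde d_i-d_{i+1}).$$

Separating the cases $E_i\le V_i$ and $E_i>V_i$ gives $E_i\le V_i+C(\tilde d_i-d_{i+1})$. This telescopes to

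$$\sum_iE_i\le C(d_1+V)\le C(E+V),$$

which proves (13).

Finally, apply (13) to all steps and use $E\le\sqrt2$. By (9), $\sum_{k<l}\|QY_{k+1}\|\le C\ell+1$. ∎

Proposition 6 also holds for convex combinations of admissible matrices $M_I(A_k)$. To see this, draw the $I_k$ independently with the given weights and apply Jensen's inequality.

### B.4 The Forward Pass

Let $\mathcal V$ be a ball containing all nominal controls at states within distance one of $\mathcal Z$. Put $\Psi(z,v)=P_{\mathcal U(z)}(v)$.

**Lemma 9.** *There are $\varepsilon,r_0,\sigma,a>0$ such that the following hold for $v\in\mathcal V$ and $z$ in the closed $\varepsilon$-neighborhood $\mathcal Z'$ of $\mathcal Z$.*

1. *$\Psi$ is bounded and Lipschitz, and is a continuous selection from $2^c$ globally defined $C^2$ maps.*
2. *If $(b-A\Psi)_i\le\varepsilon$ for all $i\in I$, then $(A(z),I)$ is admissible. Under (LI), these rows are independent.*
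3. *If $r=\|\mathcal Ty-y\|\le r_0$, then $\|y\|\le C$, $Qy=\Psi+O(r)$ and $w_+=b-A\Psi+O(r)$.*

*Proof.* Let $\Psi(z,v,e)$ be the projection onto $\{Au\le b+e\}$, with $v$ in a slightly larger ball. By strict feasibility and compactness, for small $\varepsilon$ each $z\in\mathcal Z'$ has a uniformly bounded $\bar u$ with $A\bar u\le b-2\varepsilon\mathbf 1$.

For $\|e\|\le\varepsilon$, it follows that $u=\Psi(z,v,e)$ is bounded. Every multiplier $\mu$ is bounded as well, because $\varepsilon\|\mu\|_1\le\langle v-u,u-\bar u\rangle$. Passing to limits in the KKT conditions shows that $\Psi$ is continuous.

We claim that part 2 holds for $\Psi(z,v,e)$ when $\varepsilon$ and $\sigma$ are small. Otherwise there are a fixed $S$ and points $(z_j,u_j)\to(z,u)$ such that $z\in\mathcal Z$, $u\in\mathcal U(z)$, $S$ is active at $u$, and a nonzero singular value of $A_S(z_j)$ tends to zero. This contradicts constant rank. Independence under (LI) follows in the same way.

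With $I$ the active set, we now have

$$\Psi(z,v,e)=v-A_I^\sharp D_I(Av-b-e).$$

A continuous selection from finitely many Lipschitz maps is Lipschitz along segments. Halving $\varepsilon$ and using boundedness gives part 1, including Lipschitz dependence on $e$.

Finally, (2) states that $Qy=\Psi(z,v+R_1/\zeta,R_2)$, with multiplier $w_-/\zeta$ and slack $w_+$. Since $R=O(r)$, part 3 follows. ∎

The exact trajectory $z(t)$, control $u(t)$ and nominal control $v(t)$ are therefore unique and uniformly Lipschitz in $(t,\theta)$. From now on we append the running cost to the state. Then $\dot z=\Phi(t,z,u)$ and $J_x=\bar G(z(T))$, with $\Phi,\bar G\in C^2$. Write $I_k=I(\hat y_k)$.

**Lemma 10.** *Let $\eta=C\Delta t$ under (LI) and $\eta=C\sqrt{\Delta t}$ under (CR), with $C$ large. For $N\ge N_0$, the $\hat y_k$ are uniformly bounded, each $(A(z_k),I_k)$ is admissible, and*

$$\|\mathcal T_k\hat y_k-\hat y_k\|+\|\hat y_{k+1}-\hat y_k\|+\|z_k-z(t_k)\|+\|u_k-u(t_k)\|\le\eta .$$

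*Proof.* The initial loop terminates by (6) and (7), since $\mathcal T_0$ has a fixed point. List all later DYS iterates as $y^0=\hat y_0,y^1,\dots$, and put $r^j=y^j-y^{j+1}$.

Consider an initial segment on which $\|r^j\|\le r_0$ and $\|z_k-z(t_k)\|\le\varepsilon$. There the iterates are bounded and $A(z_k)$ has variation $O(1)$. By (7) and Lemma 9, after decreasing $r_0$,

$$r^{j+1}=M^jr^j+e^j,$$

where $M^j$ is a convex combination of admissible matrices. The term $e^j$ vanishes unless the time index changes, and $\|e^j\|\le C_1\Delta t$.

Under (LI), (12) shows that the residual contracts at each iteration and gains at most $C_1\Delta t$ per time step. So it stays $O(\Delta t)$. The distance traveled in one time step is a geometric sum of the same order. This also covers $n_k=\infty$.

Under (CR), let $r^*=\|r^{j^*}\|$ be the largest residual on the segment, and suppose $r^*\ge2\Delta t$. Put $l=\lfloor r^*/(2C_1\Delta t)\rfloor$. Residuals start at or below $\Delta t$ and grow by at most $C_1\Delta t$ per iteration. Hence $l\le j^*$, and $\|r^j\|\ge r^*/2$ for $j^*-l\le j\le j^*$. On this range, Proposition 6 bounds the variation of $r^j$ by $C(r^*+lC_1\Delta t)\le Cr^*$. Summation by parts and boundedness of $y^j$ give

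$$\tfrac14(l+1)(r^*)^2\le\sum_{j=j^*-l}^{j^*}\langle r^j,y^j-y^{j+1}\rangle\le Cr^* .$$

Thus $r^*\le C\sqrt{\Delta t}$. One time step moves the iterate by at most $(K+1)r^*$.

In both cases Lemma 9 bounds $u_k-\Psi(z_k,v_k)$ by a multiple of the residual. Gronwall's inequality then bounds the state and control errors. The residual and the state error grow by $O(\Delta t)$ in one further step. For large $N$ they therefore never reach $r_0$ and $\varepsilon$, and the segment is the whole rollout. ∎

## Appendix C. Proof of Vanishing Bias

Fix $x$. Let $\mathcal S$ be the finite family of scalar components of

$$s(t,\theta)=b(z)-A(z)u\qquad\text{and}\qquad\pi_S(t,\theta)=\Pi_S(z)(v-u),\quad S\subseteq\{1,\dots,c\},$$

evaluated along the exact trajectory. For a unit vector $e\in\mathbb R^p$, define

$$\kappa_\beta(t,\theta)=\sum_{\phi\in\mathcal S}\mathbf 1\{|\phi(t,\theta)|\le\beta\}\,|\partial_e\phi(t,\theta)| .$$

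Lemma 11 bounds the bias by $\kappa$. Lemma 12 is then used to show that $\kappa$ is small on average.

### C.1 A Bound Along One Trajectory

**Lemma 11.** *For $N\ge N_0$, $\|d^N_x(\theta)\|\le C$ for all $\theta$. There is $\beta_0>0$ such that, for almost every $\theta$, all unit $e$ and all $\beta\in[\eta,\beta_0]$,*

$$|\langle d^N_x(\theta)-\nabla J_x(\theta),e\rangle|\le C\Big(\beta+\int_0^T\kappa_{C\beta}(t,\theta)\,dt+\frac\eta\beta\Big).\tag{14}$$

*Under (LI), the term $\eta/\beta$ can be omitted.*

*Proof.* **Step 1 (Sensitivities).** Let $Z_k,V_k,Y_k$ be the derivatives in direction $e$ that automatic differentiation assigns to $z_k,v_k,y_k$. Then $Z_0=0$, $Y_0=0$, and line 3 of Algorithm 1 gives

$$Y_{k+1}=M_{I_k}Y_k+\partial_z\mathcal T\,Z_k+\partial_v\mathcal T\,V_k,\qquad Z_{k+1}=Z_k+\Delta t\,(\Phi_zZ_k+\Phi_uQY_{k+1}).\tag{15}$$

The derivatives of $\mathcal T$ are taken at $(\hat y_k;z_k,v_k)$. Proposition 6 gives

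$$\sum_{k<l}\|QY_{k+1}\|\le C\sum_{k<l}(1+\|Z_k\|).$$

By Gronwall's inequality, $\|Z_k\|\le C$. Hence $\|d_x^N\|\le C$.

By the theorems of Rademacher and Fubini, almost every $\theta$ is a point of differentiability of $z(t,\cdot)$ and $u(t,\cdot)$ for almost every $t$. Fix such a $\theta$, and write $Z,U,V$ for $\partial_ez,\partial_eu,\partial_ev$. By dominated convergence, $z(t,\cdot)$ is differentiable there for all $t$, and

$$Z(t)=\int_0^t(\Phi_zZ+\Phi_uU)\,dt'.\tag{16}$$

The function $U$ is bounded, and $Z,V$ are Lipschitz in $t$.

**Step 2 (Windows).** Divide the steps into windows of $\lfloor\beta/\eta\rfloor$ consecutive steps, the last possibly shorter. Each window lasts at most time $\beta$. Fix one, with first step $k_0$. Let $S$ and $\bar I$ be the intersection and union of the $I_k$ over the window and the step following it, if there is one.

Over these steps $\hat y_k=(\hat u_k,\hat w_k)$ moves by at most $\beta$. Hence $\hat w_{k_0,i}\le\beta$ for $i\in\bar I$, and $\hat w_{k_0,i}\ge-\beta$ for $i\notin S$. Put $\mu=D_S(\hat w_{k_0})_-$. By (2) and Lemma 10, throughout the window,

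$$(\hat w_k)_-=\mu+O(\beta),\qquad D_{\bar I}s(t)=O(\beta),\qquad\zeta(v-u)(t)=A_S(z(t))^\top\mu+O(\beta).$$

For small $\beta_0$, Lemma 9 makes $(A(z),\bar I)$ admissible for all $z$ near $z(t)$. There $\Pi_SA_S^\top=0$. This gives $\pi_S(t)=O(\beta)$ and $(\partial_e\Pi_S)A_S^\top=-\Pi_S\,\partial_eA_S^\top$.

Define

$$q_1(t)=\zeta V-(\partial_eA)^\top\mu,\qquad q_2(t)=\partial_eb-(\partial_eA)u .$$

Then $\partial_es=q_2-AU$ and $\zeta\partial_e\pi_S=\Pi_S(q_1-\zeta U)+O(\beta)$. Writing $\kappa=\kappa_{C\beta}$, we obtain for almost every $t$ in the window

$$\|D_{\bar I}(AU-q_2)\|+\|\Pi_S(\zeta U-q_1)\|\le C(\beta+\kappa(t)).\tag{17}$$

Choose such a time $t^*$ with $\kappa(t^*)\le\bar\kappa$, the mean of $\kappa$ over the window. The quantities $A$, $\Pi_S$ and $q=(q_1,q_2)$ vary by $O(\beta)$ there. Hence (8) and (17) give

$$\|U(t)-U(t^*)\|\le C(\beta+\kappa(t)+\bar\kappa).\tag{18}$$

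**Step 3 (A common approximate fixed point).** With everything evaluated at $t^*$, define the bounded vector

$$Y^*=\Big(U,\ (A_S^\sharp)^\top(\zeta U-q_1)+(\mathrm{Id}-D_{\bar I})(q_2-AU)\Big).$$

The two terms in its second component are supported in $S$ and outside $\bar I$, respectively. For every $I$ with $S\subseteq I\subseteq\bar I$, therefore,

$$B_IY^*-q(t^*)=\big(\Pi_S(\zeta U-q_1),\,D_{\bar I}(AU-q_2)\big)=O(\beta+\bar\kappa).\tag{19}$$

Put $\epsilon_k=\|Z_k-Z(t_k)\|$. Differentiate (2) and use $R(\hat y_k)=O(\eta)$. The first recursion in (15) becomes

$$Y_{k+1}=Y_k-H^{-1}\big(B_{I_k}Y_k-q(t^*)\big)+O(\beta+\epsilon_k),$$

with $H$ and $B_{I_k}$ evaluated at $z_k$. Since $z_k=z(t^*)+O(\beta)$, (19) gives

$$Y_{k+1}-Y^*=M_{I_k}(A(z_k))\,(Y_k-Y^*)+O(\beta+\bar\kappa+\epsilon_k).\tag{20}$$

**Step 4 (Summation).** Let $X_0=0$ and $X_{k+1}=Y_{k+1}-Y^*$, using the $Y^*$ of the window containing step $k$. This sequence obeys (20), with an extra forcing term at the start of each window due to the change of $Y^*$. Each extra term is $O(1)$, so their total, multiplied by $\Delta t$, is $O(\eta/\beta)$.

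Under (LI), the vectors $Y^*$ of two adjacent windows both satisfy (19) for the first set $I_k$ of the later window. Their data differ by $O(\beta)$. By (12), the vectors differ by $O(\beta+\bar\kappa+\bar\kappa')$, where $\bar\kappa'$ is the mean over the later window. The first window contributes $O(\Delta t)$. In this case the total is $O(\beta+\int\kappa)$.

Let $\mathcal E$ be the bracket in (14), without $\eta/\beta$ under (LI). Proposition 6 applied to $X_k$, together with (18), gives for every $l\le N$

$$\sum_{k<l}\int_{t_k}^{t_{k+1}}\|QY_{k+1}-U(t)\|\,dt\le C\Big(\mathcal E+\Delta t\sum_{k<l}\epsilon_k\Big).$$

Subtract (16) from the summed second recursion in (15). The coefficients differ by $O(\eta)$, so $\epsilon_l\le C(\mathcal E+\Delta t\sum_{k<l}\epsilon_k)$. Gronwall's inequality gives $\epsilon_N\le C\mathcal E$. Since $\langle d_x^N,e\rangle=\langle\nabla\bar G(z_N),Z_N\rangle$, (14) follows. ∎

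### C.2 Difference-of-Convex Structure

For a function $\psi$ on a closed unit ball $\mathbb B\subset\mathbb R^p$ with center $\theta_0$, put

$$|\psi|_{\rm dc}=\inf\{\operatorname{Lip}\psi^++\operatorname{Lip}\psi^-:\psi=\psi^+-\psi^-,\ \psi^\pm\text{ convex on }\mathbb B\}.$$

For vector functions, sum over components. This is a seminorm. By the Arzelà–Ascoli theorem it is lower semicontinuous under uniform convergence.

**Lemma 12.** *On every unit ball, $|F|_{\rm dc}\le C$, and $|\phi(t,\cdot)|_{\rm dc}\le C$ for all $t$, $x$ and $\phi\in\mathcal S$.*

*Proof.* **Step 1 (Selections).** Let $\psi:\mathbb B\to\mathcal Z'$ be $C$-Lipschitz. Let $\phi$ be a continuous selection from $2^c$ scalar functions $\chi_j(\psi(\theta),\theta)$, where the $\chi_j$ have bounded first and second derivatives on $\operatorname{conv}\mathcal Z'\times\mathbb R^p$. We claim

$$|\phi|_{\rm dc}\le C(1+|\psi|_{\rm dc}).\tag{21}$$

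Decompose $\psi_i=\psi_i^+-\psi_i^-$, and put $\Gamma=C\sum_i(\psi_i^++\psi_i^-)+C\|\theta-\theta_0\|^2$. Taylor's inequality at any $\theta'$ bounds $\chi_j(\psi(\theta),\theta)$ below by an affine function of $(\psi(\theta),\theta)$ minus $C\|\theta-\theta'\|^2$, with equality at $\theta'$. Adding $\Gamma$ makes this minorant convex. So $c_j:=\chi_j(\psi(\cdot),\cdot)+\Gamma$ is a supremum of convex functions, and is convex.

Next, $\phi+\Gamma+\sum_{i<j}\max(c_i,c_j)$ is convex. Restrict it to a line and fix an interior point $s$. For small $h$, continuity provides $i,j$ such that $\phi+\Gamma$ equals $c_i$ at $s$ and $s+h$, and equals $c_j$ at $s$ and $s-h$. If $i=j$, its symmetric second difference is nonnegative. If $i\neq j$, the second difference of $\phi+\Gamma+\max(c_i,c_j)$ is at least that of $\min(c_i,c_j)+\max(c_i,c_j)=c_i+c_j$, and so is nonnegative. The remaining summands are convex.

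A continuous function with nonnegative small second differences at every interior point is convex. Taking Lipschitz constants proves (21).

**Step 2 (Propagation).** Let $\bar z_k(\theta)$ be the Euler scheme with the exact filter and a small step $h$. It lies in $\mathcal Z'$, is uniformly Lipschitz in $\theta$, and converges uniformly to the exact trajectory. By Lemma 9 and (21),

$$|\bar z_{k+1}|_{\rm dc}\le(1+Ch)|\bar z_k|_{\rm dc}+Ch .$$

Gronwall's inequality and lower semicontinuity give $|z(t,\cdot)|_{\rm dc}\le C$. Applying (21) again bounds each $\phi\in\mathcal S$ and $J_x$. The set $\{|\psi|_{\rm dc}\le C\}$ is closed and convex in $C(\mathbb B)$, so it also contains $F=\mathbb E_xJ_x$. ∎

### C.3 Proof of Theorem 7

Lemma 11 gives boundedness. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. By Fubini's theorem and dominated convergence, for almost every $\theta$ we have $\int\kappa_\beta\,dt\to0$ as $\beta\to0$. Taking $\beta=\sqrt\eta$ in (14) gives $d^N_x(\theta)\to\nabla J_x(\theta)$.

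For (4), restrict $\phi(t,\cdot)$ to a chord, parallel to $e$, of the ball of radius $\delta$ about $\theta$. By Lemma 12, $\phi'$ has supremum and total variation at most $C$. Let $\phi_\beta$ be $\phi$ clipped to $[-\beta,\beta]$. Integration by parts gives

$$\int\mathbf 1\{|\phi|\le\beta\}|\phi'|^2=\int\phi_\beta'\,\phi'\le\beta\big(2\|\phi'\|_\infty+\operatorname{Var}\phi'\big)\le C\beta .$$

The ratio of the volumes of the $(p-1)$- and $p$-dimensional balls of radius $\delta$ is at most $\Lambda:=\sqrt p/\delta$. Integrating over chords and applying Cauchy–Schwarz gives

$$\mathbb E_\xi\,\kappa_\beta(t,\theta+\delta\xi)\le C\sqrt{\beta\Lambda}.$$

Also $\nabla F_\delta(\theta)=\mathbb E_{x,\xi}\nabla J_x(\theta+\delta\xi)$. Average (14) and take the supremum over $e$. The bias is at most $C(\beta+\sqrt{\beta\Lambda}+\eta/\beta)$, without the last term under (LI).

If $\eta\Lambda\ge1$, (4) follows from boundedness. Otherwise take $\beta=\eta$ under (LI), and $\beta=\eta^{2/3}\Lambda^{-1/3}$ under (CR). Both lie in $[\eta,\beta_0]$ for large $N_0$. They give $C(\eta\Lambda)^{1/2}$ and $C(\eta\Lambda)^{1/3}$, which is (4). ∎

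## Appendix D. Proof of Convergence

**Part (i).** By Theorem 7, Fubini's theorem and bounded convergence, $d^\infty=\nabla F$ almost everywhere. Its Filippov regularization is therefore $\partial^CF$ [8, Theorem 2.5.1]. This map is bounded and upper semicontinuous with compact convex values, so $\dot\theta\in-\partial^CF(\theta)$ has global solutions.

By Lemma 12, locally $F=F^+-F^-$ with $F^\pm$ convex, and $\partial^CF\subseteq\partial F^+-\partial F^-$. At almost every $\tau$, both $\theta$ and $F^\pm\circ\theta$ are differentiable. The subgradient inequality on both sides of $\tau$ then gives $(F^\pm\circ\theta)'=\langle v,\dot\theta\rangle$ for all $v\in\partial F^\pm(\theta)$. Hence

$$(F\circ\theta)'=-\|\dot\theta\|^2\le-\operatorname{dist}(0,\partial^CF(\theta))^2 .$$

Integration proves (i).

**Part (ii).** Put $\tilde F=F_{\delta/2}$. Let $C_0$ bound $\|\mathsf g\|$, $\operatorname{Lip}F$ and $\sup F-\inf F$. By (4) and the choice of $N$, the bias of $\mathsf g$ as an estimate of $\nabla\tilde F$ is at most $\mathsf b=\epsilon/6$. Note that $\nabla\tilde F(\theta)\in\partial_{\delta/2}F(\theta)$.

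Run (5) for $P$ blocks of $\nu$ steps, where

$$P=\Big\lceil\frac{6C_0}{\delta\epsilon}\Big\rceil,\qquad\nu=\Big\lceil\frac{144C_0^2}{\epsilon^2}\Big\rceil,\qquad\varrho=\frac\delta{2\nu},\qquad\lambda=\frac{\varrho}{C_0\sqrt\nu}.$$

Let $\bar\theta$ be the starting point of a uniformly random block. Write $\theta_j'=\theta_{j-1}+s_j\Delta_j$ and $g_j=\mathsf g(\theta'_j)$. Averaging over $s_j$ gives

$$\mathbb E[\tilde F(\theta_j)-\tilde F(\theta_{j-1})]=\mathbb E\langle\nabla\tilde F(\theta'_j),\Delta_j\rangle\le\mathbb E\langle g_j,\Delta_j\rangle+\varrho\mathsf b .$$

For $\|\Delta\|\le\varrho$, nonexpansiveness of the projection gives

$$2\lambda\langle g_j,\Delta_j-\Delta\rangle\le\|\Delta_j-\Delta\|^2-\|\Delta_{j+1}-\Delta\|^2+\lambda^2C_0^2 .$$

Summing over a block and optimizing $\Delta$ yields

$$\sum\langle g_j,\Delta_j\rangle\le-\varrho\Big\|\sum g_j\Big\|+3\varrho C_0\sqrt\nu .$$

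Orthogonality of martingale differences gives $\mathbb E\|\sum(g_j-\nabla\tilde F(\theta'_j))\|\le C_0\sqrt\nu+\nu\mathsf b$.

All $\theta'_j$ in a block lie within $\delta/2$ of its starting point. The block average of $\nabla\tilde F(\theta_j')$ therefore belongs to $\partial_\delta F$ at that point. Summing over blocks and dividing by $P\varrho\nu=P\delta/2$ gives

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar\theta))\le\frac{2C_0}{\delta P}+\frac{4C_0}{\sqrt\nu}+2\mathsf b\le\epsilon .$$

The number of rollouts is $P\nu=O(\delta^{-1}\epsilon^{-3})$.

For plain SGD, apply the volume ratio from C.3 to the symmetric difference of two balls. It shows that $\nabla\tilde F$ is Lipschitz with constant $C_2=C\sqrt p/\delta$. Since $\langle\nabla\tilde F,\mathbb E\mathsf g\rangle\ge\frac12\|\nabla\tilde F\|^2-\frac12\mathsf b^2$, the descent lemma gives

$$\frac1l\sum_{j<l}\mathbb E\|\nabla\tilde F(\theta_j)\|^2\le\frac{2C_0}{\lambda l}+\mathsf b^2+\lambda C_2C_0^2 .$$

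Take $\lambda=\epsilon^2/(3C_2C_0^2)$ and $l=\lceil6C_0/(\lambda\epsilon^2)\rceil$, and return a uniformly random one of these $l$ iterates.

**Part (iii).** By (ii), the outputs satisfy $\mathbb E\sum_s\operatorname{dist}(0,\partial_{2^{-s}}F(\bar\theta_s))\le1$. The summands therefore tend to zero almost surely. Upper semicontinuity and convexity of $\partial^CF$ give $0\in\partial^CF$ at every cluster point. ∎

## Appendix E. Final Discussion

**Proof sketch.** Detaching the warm start restarts the linearized solver at every time step. Carrying its derivative lets that solver run for the whole rollout. Within a short window, the active set can change only through constraints whose slack and multiplier are both small. For most parameters the corresponding functions in $\mathcal S$ also have small derivatives, so all linearizations in the window share an approximate fixed point. Proposition 6 bounds the cost of tracking these points.

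**Limitations and future work.** On a fixed grid the bias need not vanish, so exact stationarity requires $N\to\infty$. We do not claim that the exponents in (4) are sharp, and our constants can grow rapidly with $c$ and $T$. Truncated inner loops satisfy the CBF inequalities during training only up to $O(\eta)$. The analysis assumes smooth activations, and we report no numerical experiments. Whether the iteration cap in (CR) can be removed remains open.
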